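\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\fh}{\hat f}
\newcommand{\xh}{\hat x}
\newcommand{\qt}{\tilde q}
\newcommand{\DN}{D_N^*}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\wl}{\underline{w}_N}
\newcommand{\wu}{\overline{w}_N}

\title{Piecewise Convex Function Estimation:\\
A Short Proof for Pilot Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riedel's pilot estimator locates the convexity change points of a
regression function with a kernel smoother, and then fits a smoothing spline
under sign constraints near the estimated locations. His main theorem states
that this estimator obeys the same bound on the mean integrated square error
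(MISE) as the unconstrained spline, for the function and for its derivatives.
A short, self-contained proof is given. The first stage is controlled by a
union bound on sums of consecutive errors. The second stage is a Hilbert space
projection onto a set containing zero, so a wrong constraint adds only a
bounded, nonrandom amount to the error bound. The proof needs no zero-crossing
formula, no chi-square asymptotics and no earlier convergence theorem for
splines or kernel smoothers. The condition on the smoothing parameter is
weaker than the original one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Piecewise convex fitting starts from the premise that a regression function
changes its shape only a few times, and that a good estimate should do
likewise. The points at which the derivative $f^{(\ell)}$ changes sign are
called the $\ell$-change points of $f$; for $\ell=2$ they are the inflection
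points. The problem is to recover $f$ from $N$ noisy values, respecting these
points while keeping the MISE small.

Splines under a prescribed shape constraint were analyzed by Utreras
\cite{Utreras} and by Mammen and Thomas-Agnan \cite{MT}. Spurious sign changes
in the derivatives of kernel estimates were counted in \cite{MMF,RiedLet}.
Riedel \cite{Riedel} joined the two subjects in a two-stage estimator. A
kernel estimate of $f^{(\ell)}$ supplies empirical change points, and a spline
is fitted whose $(\ell+1)$st derivative keeps one sign near each of them. The
main result of that paper, Theorem~4.1, is that these random constraints
preserve the MISE bound of the ordinary smoothing spline.

The only proof we know is Riedel's, part of which appeared earlier in
\cite{RiedMS}. For the first stage, it relies on moment asymptotics for kernel
smoothers \cite{GM} and on the analysis of the Leadbetter--Cryer zero-crossing
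integral in \cite{RiedLet}. For the second stage, it relies on the spline error
bounds of Ragozin \cite{Ragozin} and Cox \cite{Cox}, and on an extension of the
proofs in \cite{Utreras} to irregular designs. Samples that produce a wrong
constraint are treated separately, by applying Laplace's method to a
chi-square tail.

In this article, we prove the theorem without these results. Two observations
account for most of the saving. First, the zeros of the pilot estimate need
not be counted or matched with true change points. Once the uniform error of
the pilot is small compared with the width of the constraint intervals,
\emph{every} zero, spurious or not, produces a constraint that $f$ satisfies.
Second, the zero function satisfies all the constraints, so a single
projection inequality covers correct and incorrect constraints together.

The individual tools are not new. The description of a constrained spline as
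a projection underlies the comparison theorem of \cite{Utreras} and is
developed in \cite{MT,MMTW}. Charging misspecification to the distance from
the constraint set is standard in shape restricted least squares; see
\cite{Bellec}. Bounding the variance of a spline through the norms of the
evaluation functionals is a device of Eggermont and LaRiccia
\cite[Lemma~1]{EL}, which we apply directly in the discrete norm. Simultaneous
bounds on sums of errors over intervals are the basis of the methods of
Davies, Kovac and Meise \cite{DK,DKM}. Integration by parts as a route to
uniform convergence of kernel estimates goes back to Nadaraya \cite{Nadaraya}.
Everything that we need from these sources is proved below.

In Section~\ref{sec:spline}, we bound the error of a spline under
data-dependent constraints. In Section~\ref{sec:kernel}, we bound the uniform
error of the pilot. In Section~\ref{sec:pilot}, we state and prove Riedel's
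theorem. Section~\ref{sec:ext} comments on the hypotheses, and the appendix
proves the one interpolation inequality that is used.

\section{Expected error under data-dependent constraints}\label{sec:spline}

The observations are
\begin{equation}\label{model}
y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $f$ is fixed and the nonrandom locations $t_i\in[0,1]$ may depend on
$N$. Let $F_N$ be their empirical distribution function. The letter $C$
denotes constants that are independent of $N$ and may change from line to
line.

\medskip\noindent
{\bf Assumption A.} {\em The errors are uncorrelated, with mean zero and
variance $\sigma^2>0$. There is a distribution function $F$ with a density
$F'\in C^1[0,1]$, $0<c_F\le F'\le C_F$, for which the star discrepancy
$\DN=\sup_t|F_N(t)-F(t)|$ tends to zero.}
\medskip

The number $n(I)$ of locations in an interval $I\subseteq[0,1]$ therefore
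satisfies
\begin{equation}\label{count}
c_F|I|-2\DN\ \le\ n(I)/N\ \le\ C_F|I|+2\DN .
\end{equation}

Fix an integer $m\ge1$. For $g$ in the Sobolev space $W_{m,2}$ on $[0,1]$,
write $\|g\|_j^2=\int_0^1|g^{(j)}|^2$. The spline functional and its quadratic
part are
\begin{align}
\mathrm{VP}[g]&=\frac\lambda2\|g\|_m^2
 +\frac1{N\sigma^2}\sum_{i=1}^N|y_i-g(t_i)|^2,\label{VP}\\
\|g\|_V^2&=\frac\lambda2\|g\|_m^2+\frac1{N\sigma^2}\sum_{i=1}^N g(t_i)^2 .
\label{Vnorm}
\end{align}
The smoothing parameter $\lambda=\lambda_N>0$ is nonrandom, and
$\theta=\lambda^{1/(2m)}$ is the corresponding length scale.

\medskip\noindent
{\bf Assumption A$^*$.} {\em Assumption A holds, $f\in W_{m,2}$,
$\theta\to0$ and $\DN/\theta\to0$.}
\medskip

This is implied by the conditions of \cite{Riedel}, which require
$\DN/\theta^{5/2}\to0$. By Lemma~\ref{lem:interp}, for large $N$ and every
$g\in W_{m,2}$,
\begin{equation}\label{interp}
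\theta\sup_t|g(t)|^2\le C\|g\|_V^2,\qquad
\theta^{2j}\|g\|_j^2\le C\|g\|_V^2\quad(0\le j\le m).
\end{equation}
In particular, for each large $N$, $\|\cdot\|_V$ is a Hilbert norm on
$W_{m,2}$ equivalent to the usual one. The next theorem takes the place of
Theorems 2.1--2.4 of \cite{Riedel}.

\begin{thm}[Random constraints]\label{thm:spline}
Let Assumption A$^*$ hold. Let $\Cone$ be a data-dependent closed convex
subset of $W_{m,2}$ that always contains $0$. Suppose that $f\in\Cone$ outside
an event $B_N$ with $N\theta\,\Prob(B_N)\to0$. Then for large $N$,
$\mathrm{VP}$ has a unique minimizer $\fh$ on $\Cone$, and
\begin{equation}\label{MISE}
\E\|\fh-f\|_j^2\ \le\ \alpha_j\,\lambda^{(m-j)/m}\|f\|_m^2
+\frac{\beta_j\,\sigma^2}{N\lambda^{(2j+1)/(2m)}},\qquad 0\le j\le m,
\end{equation}
where $\alpha_j$ and $\beta_j$ depend only on $m$, $c_F$ and $\sigma$.
\end{thm}

\begin{proof}
By the first bound in (\ref{interp}), there are $r_i\in W_{m,2}$ with
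$\langle r_i,g\rangle_V=g(t_i)$ for all $g$, and $\|r_i\|_V^2\le C/\theta$.
Put $u=(N\sigma^2)^{-1}\sum_i y_ir_i$. Expanding the squares shows that
$\mathrm{VP}[g]-\|g-u\|_V^2$ does not depend on $g$. Thus $\fh=\Pi u$, where
$\Pi$ is the nearest point projection onto $\Cone$. Since $\Pi$ does not
increase distances and $0\in\Cone$,
\begin{equation}\label{proj}
\|\fh-f\|_V\le\|\Pi u-\Pi f\|_V+\|\Pi f-f\|_V
\le\|u-f\|_V+\|f\|_V\,\mathbf 1_{B_N}.
\end{equation}

The bias $b=\E u-f$ satisfies
$\langle b,g\rangle_V=-\frac\lambda2\int f^{(m)}g^{(m)}$ for all $g$. Taking
$g=b$ and using the Cauchy--Schwarz inequality gives
$\|b\|_V^2\le\frac\lambda2\|f\|_m^2$. As the errors are uncorrelated,
\[
\E\|u-f\|_V^2=\|b\|_V^2+\frac1{N^2\sigma^2}\sum_{i=1}^N\|r_i\|_V^2
\le\frac\lambda2\|f\|_m^2+\frac{C}{N\theta}.
\]
Since $\|f\|_V$ stays bounded, $\|f\|_V^2\,\Prob(B_N)\le1/(N\theta)$ for large
$N$. Squaring (\ref{proj}) therefore gives
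$\E\|\fh-f\|_V^2\le\lambda\|f\|_m^2+C/(N\theta)$. The second bound in
(\ref{interp}) turns this into (\ref{MISE}).
\end{proof}

\section{Uniform Convergence of the Kernel Smoother}\label{sec:kernel}

Fix an integer $\ell\ge0$ and write $q=f^{(\ell)}$. The pilot estimate of $q$,
with halfwidth $h=h_N$, is
\begin{equation}\label{pilot}
\qt(t)=\frac1{Nh^{\ell+1}}\sum_{i=1}^N\frac{\omega_iy_i}{F'(t_i)}\,
\kappa^{(\ell)}\Big(\frac{t-t_i}h\Big),\qquad h\le t\le1-h .
\end{equation}
The kernel $\kappa\in C^{\ell+1}[-1,1]$ is extended by zero, the weights
$\omega_i$ are nonrandom, and
\begin{equation}\label{kercond}
\int_{-1}^1\kappa=1,\qquad \kappa^{(j)}(\pm1)=0\quad(0\le j\le\ell),\qquad
\max_i|\omega_i-1|\le C_\omega\frac{\DN}{h},
\end{equation}
with $C_\omega$ fixed. These are the conditions of \cite[Lemma~3.1]{Riedel},
except that $\kappa^{(\ell+1)}$ need not have bounded variation.

\begin{lemma}\label{lem:pilot}
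Let Assumption A hold with independent Gaussian errors, and let
$f\in C^{\ell+1}[0,1]$. There is an event $G_N$ of probability at least
$1-2N^{-2}$ on which, for every $h\in[\DN,1/2]$ satisfying (\ref{kercond}),
\begin{equation}\label{eta}
\eta\equiv\sup_{h\le t\le1-h}|\qt(t)-q(t)|\ \le\
C\left(h+\frac{\DN}{h^{\ell+1}}+\sqrt{\frac{\ln N}{Nh^{2\ell+1}}}\right).
\end{equation}
\end{lemma}

\begin{proof}
For an interval $I$, let
$Z(I)=N^{-1}\sum_{t_i\in I}\omega_i\epsilon_i/F'(t_i)$. There are at most
$N^2$ different nonempty sums of this form, and each is a centered Gaussian
variable. Let $G_N$ be the event that no $|Z(I)|$ exceeds $\sqrt{8\ln N}$
times the standard deviation of $Z(I)$. Then
$\Prob(G_N^c)\le N^2\cdot2N^{-4}$.

Define
\[
S(s)=\frac1N\sum_{t_i\le s}\frac{\omega_iy_i}{F'(t_i)}-\int_0^sf .
\]
For $I=(s,s']\subseteq[0,1]$ of length at most $h$,
\[
S(s')-S(s)=\int_I\frac{f}{F'}\,d(F_N-F)
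+\frac1N\sum_{t_i\in I}\frac{(\omega_i-1)f(t_i)}{F'(t_i)}+Z(I).
\]
The first term is $O(\DN)$ by integration by parts, because $f/F'$ is $C^1$.
By (\ref{count}), $n(I)\le CNh$. Hence the second term is $O(\DN)$ and, the
weights being bounded, $Z(I)$ has variance $O(h/N)$. On $G_N$, therefore,
\begin{equation}\label{incr}
|S(s')-S(s)|\le C\big(\DN+\sqrt{h\ln N/N}\,\big)
\qquad\text{whenever }|s'-s|\le h .
\end{equation}

Now $\qt(t)=h^{-\ell-1}\int\kappa^{(\ell)}((t-s)/h)\,[f(s)\,ds+dS(s)]$.
Integrate by parts $\ell$ times in the first term and once in the second. The
boundary terms vanish and $\int\kappa^{(\ell+1)}=0$, so
\begin{equation}\label{parts}
\qt(t)=\int_{-1}^1\kappa(v)\,q(t-hv)\,dv
+\frac1{h^{\ell+1}}\int_{-1}^1\kappa^{(\ell+1)}(v)\,[S(t-hv)-S(t)]\,dv .
\end{equation}
The first integral is $q(t)+O(h)$, since $q$ is $C^1$. The second is bounded
by (\ref{incr}).
\end{proof}

\section{Pilot Estimators with Optimal MISE}\label{sec:pilot}

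The change points of $f$ are required to be generic.

\medskip\noindent
{\bf Assumption B.} {\em The errors are independent $N(0,\sigma^2)$ variables
and $f\in C^{\ell+1}[0,1]$. The zeros $x_1,\dots,x_K$ of $f^{(\ell)}$ lie in
$(0,1)$, and $f^{(\ell+1)}(x_k)\ne0$ for each $k$.}
\medskip

The two-stage estimator is defined as follows. The empirical change points
$\xh_k$ are the points where $\qt$ changes sign; we use only that
$\qt(\xh_k)=0$. Given widths $w_{N,k}$, set
\[
I_k=[\xh_k-w_{N,k},\,\xh_k+w_{N,k}],\qquad
s_k=\operatorname{sign}\big[\qt(\xh_k+w_{N,k})-\qt(\xh_k-w_{N,k})\big].
\]
If the difference is zero or undefined, either sign may be assigned. The
second-stage estimate $\fh$ minimizes (\ref{VP}) over
\begin{equation}\label{cone}
\Cone=\{g\in W_{m,2}:\ s_k\,g^{(\ell+1)}\ge0\text{ on }I_k\cap[0,1]
\text{ for every }k\}.
\end{equation}
We read each inequality in the sense of distributions on the interior of its
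interval. This is the usual meaning when $\ell<m$, and it also allows
$\ell\ge m$. Thus $\Cone$ is an intersection of closed half-spaces, each of
which contains $0$.

\begin{thm}[Riedel {\cite[Theorem~4.1]{Riedel}}]\label{thm:main}
Let Assumptions A$^*$ and B hold. Let the pilot satisfy (\ref{kercond}), with
$h\to0$ and $\DN/h^{\ell+2}\to0$. Let $\wl\le w_{N,k}\le\wu$ for all $k$,
where the positive, nonrandom bounds satisfy
\begin{equation}\label{widths}
\wu\to0,\qquad h/\wl\to0,\qquad \wl^2\,Nh^{2\ell+1}/\ln N\to\infty .
\end{equation}
Then for large $N$, the two-stage estimate $\fh$ satisfies (\ref{MISE}) for
$0\le j\le m$. In particular, when $\lambda\asymp N^{-2m/(2m+1)}$,
\[
\E\|\fh-f\|_j^2=O\big(N^{-2(m-j)/(2m+1)}\big).
\]
\end{thm}

\begin{proof}
There is a $c>0$ such that, for $x\in[0,1]$,
\begin{equation}\label{generic}
|q(x)|\le c\quad\Longrightarrow\quad
2c\le x\le1-2c\ \text{ and }\ |q'|\ge c\text{ on }[x-c,x+c].
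\end{equation}
Otherwise, counterexamples for $c=1/n$ would accumulate at a zero of $q$ that
is an endpoint or a zero of $q'$, contrary to Assumption~B.

Suppose that $G_N$ occurs. Each of the three terms in (\ref{eta}) is
$o(\wl)$. So for $N$ beyond a nonrandom threshold, $\eta<c\wl$, and $\eta$,
$h$ and $\wu$ are all less than $c$. At any empirical change point,
$|q(\xh_k)|\le\eta<c$. By (\ref{generic}), $I_k\subseteq[h,1-h]$, and there is
a sign $s$ with $sq'\ge c$ throughout $I_k$. Hence
\[
s\big[\qt(\xh_k+w_{N,k})-\qt(\xh_k-w_{N,k})\big]\ \ge\ 2cw_{N,k}-2\eta\ >\ 0 .
\]
Thus $s_k=s$, and $f$ satisfies the $k$th constraint. It follows that
$f\in\Cone$ on $G_N$. Since $\Prob(G_N^c)\le2N^{-2}$,
Theorem~\ref{thm:spline} applies with $B_N=G_N^c$.
\end{proof}

The event $G_N$ does not involve $h$. The same argument therefore covers a
first stage that is tuned from the data, as in \cite[Corollary~4.2]{Riedel}.

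\begin{cor}\label{cor:adapt}
Let Assumptions A$^*$ and B hold, and let $h$ and the $w_{N,k}$ depend on the
data. Let $\delta_N\to0$ be nonrandom. Suppose that, outside an event $B_N'$
with $N\theta\,\Prob(B_N')\to0$, condition (\ref{kercond}) holds and all of
the numbers
\[
h,\qquad \frac{\DN}{h^{\ell+2}},\qquad w_{N,k},\qquad \frac h{w_{N,k}},\qquad
\frac{\ln N}{w_{N,k}^2Nh^{2\ell+1}}
\]
are at most $\delta_N$. Then (\ref{MISE}) holds for large $N$.
\end{cor}

\begin{proof}
On $G_N\setminus B_N'$, (\ref{eta}) gives $\eta\le C\sqrt{\delta_N}\,w_{N,k}$
for every $k$ and large $N$. As above, $f\in\Cone$ on this event. Apply
Theorem~\ref{thm:spline} with $B_N=G_N^c\cup B_N'$.
\end{proof}

\section{Scope and Extensions}\label{sec:ext}

\begin{itemize}
\item
Assumption~B is worded in \cite{Riedel} in terms of change points. That
$f^{(\ell)}$ has no other zeros is implicit there, and is used when each
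$\xh_k$ is placed near a true change point. The theorem is false without this
reading. Take $q(t)=(t-\frac12)^2$, $t_i=i/N$, $\omega_i=1$,
$h=N^{-1/(2\ell+3)}$, $w_{N,k}=w=1/\ln N$, $m=\ell+2$ and
$\lambda=N^{-2m/(2m+1)}$. The Gaussian variable $\qt(\frac12)$ has standard
deviation of exact order $h$ and, by (\ref{parts}), mean $o(h)$. It is
therefore negative with probability tending to $\frac12$. On $G_N$ we have
$\eta=o(w^2)$, so $\qt(\frac12+\frac w2)>0$ for large $N$. When both
inequalities hold, $\fh^{(\ell+1)}$ is constrained to have one sign on
$[\frac12-\frac w2,\frac12+\frac w2]$, whereas $f^{(\ell+1)}(t)=2t-1$. Then
$\|\fh-f\|_{\ell+1}^2\ge w^3/6$, which is incompatible with (\ref{MISE}).

\item
Normality enters the proof only through the tail bound for $Z(I)$. Suppose
instead that the errors are independent, with variance $\sigma^2$, and that
$\E e^{z\epsilon_i}\le e^{\tau^2z^2/2}$ for all real $z$ and a fixed $\tau$.
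Multiplying the threshold that defines $G_N$ by $\tau/\sigma$ leaves the rest
of the argument unchanged. Hence Theorem~\ref{thm:main} and
Corollary~\ref{cor:adapt} hold for such errors.

\item
As in \cite{Riedel}, the theorem concerns the MISE. It makes no assertion
about change points of $\fh$ outside the intervals $I_k$.
\end{itemize}

\section{Summary}

Riedel's theorem follows from two estimates. By (\ref{eta}), with probability
at least $1-2N^{-2}$ the error of the pilot is negligible compared with the
constraint widths, and then every constraint is correct. By (\ref{proj}), the
remaining samples add only $O(N^{-2})$ to the bound on the expected square
error in the norm $\|\cdot\|_V$. One interpolation inequality supplies both
the variance of the spline and the passage from this norm to the MISE of each
derivative.

\appendix

\section{An Interpolation Inequality}\label{sec:app}

Comparisons between discrete and continuous Sobolev norms are classical in
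spline theory \cite{Ragozin,Utreras}. The version needed here follows from the
mean value theorem for divided differences: if $g$ is $C^j$ and
$z_0<\dots<z_j$, then for some $\xi\in[z_0,z_j]$,
\begin{equation}\label{divdiff}
g^{(j)}(\xi)=j!\sum_{k=0}^j\frac{g(z_k)}{\prod_{n\ne k}(z_k-z_n)} .
\end{equation}

\begin{lemma}\label{lem:interp}
Suppose that (\ref{count}) holds, $\theta\le1$ and
$\DN\le c_F\theta/(16m)$. Then (\ref{interp}) holds for all $g\in W_{m,2}$,
with $C$ depending only on $m$, $c_F$ and $\sigma$.
\end{lemma}

\begin{proof}
Partition $[0,1]$ into $\lceil1/\theta\rceil$ disjoint intervals $J$ of equal
length, so that $\theta/2\le|J|\le\theta$. Fix $J$ and cut it into $2m$ equal
pieces. By (\ref{count}), each piece contains at least $c_FN\theta/(8m)$
locations. It therefore contains one at which $|g|\le a$, where
\[
a^2=\frac{8m}{c_FN\theta}\sum_{t_i\in J}g(t_i)^2 .
\]
Choosing such a location in every other piece gives points
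$z_0<\dots<z_{m-1}$ that are at least $\theta/(4m)$ apart. For $j<m$,
(\ref{divdiff}) shows that $|g^{(j)}|\le Ca\theta^{-j}$ somewhere in $J$, and
so
\[
\theta^j\sup_J|g^{(j)}|\le Ca+\theta^j\int_J|g^{(j+1)}| .
\]
By downward induction from $j=m-1$, using $|J|\le\theta$, the left side is at
most $Ca+\theta^{m-1}\int_J|g^{(m)}|$. Square, multiply by $\theta$ and apply
the Cauchy--Schwarz inequality:
\begin{equation}\label{local}
\theta^{2j+1}\sup_J|g^{(j)}|^2\le
C\Big(\frac1N\sum_{t_i\in J}g(t_i)^2+\lambda\int_J|g^{(m)}|^2\Big),
\qquad 0\le j<m .
\end{equation}
The right sides of (\ref{local}), summed over $J$, total at most
$C\|g\|_V^2$. Taking $j=0$ gives the first bound in (\ref{interp}). Since
$\int_J|g^{(j)}|^2\le\theta\sup_J|g^{(j)}|^2$, summing over $J$ gives the
second bound for $j<m$. For $j=m$, it is immediate from (\ref{Vnorm}).
\end{proof}

\end{document}
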